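\documentclass{llncs}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{enumerate}

\newtheorem{Notation}{Notation}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\renewenvironment{proof}{\par\noindent{\sc Proof}: }{\hfill$\square$\par\medskip}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\CEP}{\mathsf{C}_{=}\mathsf{P}}
\newcommand{\CH}{\mathsf{CH}}

\begin{document}

\title{Dimension $r$ or $r+1$? On the Complexity of\\
the Invariant Ideal of a $P$-solvable Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Moreno Maza and Xiao showed that the invariant ideal of a $P$-solvable
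recurrence has dimension at most $r+1$, and generically at least $r$, where
$r$ is the multiplicative rank of the eigenvalues. We ask how hard it is to
tell these two values apart. For a given rational initial value, the problem
is $\PS$-complete, and so is checking a single candidate invariant. Both lower
bounds hold for quadratic integer loops whose coefficient matrix is a
permutation matrix. The upper bound comes from interpolation, which computes
the invariant ideal, up to radical, in polynomial space. For generic initial
values, the problem lies in $\PS$, is hard for the exact counting class
$\CEP$, and can be solved in polynomial time if and only if $\PT=\PS$.
The last proof encodes a computation in the poles of rational solutions of
$q$-difference equations.
\end{abstract}

\section{Introduction}

$P$-solvable loops are the standard class of non-linear loops for which all
polynomial invariants can be computed, see~\cite{RK07,Kov08,KZ08,CK24}.
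Moreno Maza and Xiao~\cite{MX12} found that the eigenvalues of such a loop
almost determine how many independent invariants it has. Suppose that the loop
has $s$ variables and no branches, and that its non-zero eigenvalues generate
a multiplicative group of rank $r$. Then the invariant ideal has dimension at
most $r+1$. For generic initial values the dimension is at least $r$, with
equality under a non-resonance condition on the
eigenvalues~\cite[Theorem~3]{MX12}. Thus, generically, the eigenvalues leave
one bit of information undetermined. In this article, we ask what that bit
costs.

Our first results concern a given rational initial value. We show that
polynomial space suffices to check a candidate invariant, to list equations
for the Zariski closure of the trajectory, and to compute the dimension
(Theorem~\ref{thm:upper}). We then prove that checking an invariant and
deciding between $r$ and $r+1$ are both $\PS$-complete
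(Theorem~\ref{thm:given}). This holds for quadratic loops over the integers,
with a candidate invariant of the form $x=0$.

Generic initial values, which are the setting of the alternative ``$r$ or
$r+1$'', need other ideas, since no variable can be initialized to a chosen
constant. By~\cite[Corollaries~1 and~2]{MX12}, the generic invariant ideal is
non-zero if $r\le s-2$ and zero if $r=s$. We show that deciding the remaining
case $r=s-1$ is $\CEP$-hard, even for a diagonal coefficient matrix with
positive integer entries (Theorem~\ref{thm:counting}). We then prove that the
generic dimension can be found in polynomial time if and only if $\PT=\PS$
(Theorem~\ref{thm:generic}). This is weaker than $\PS$-completeness of the
generic problem, which we do not prove. The same bounds apply to deciding
whether a $P$-solvable automorphism is conjugate to a diagonal linear map
(Corollary~\ref{cor:lin}).

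We finish this introduction with the closest earlier work. For \emph{linear}
loops, Ait El Manssour, Kenison, Shirmohammadi and Varonka~\cite{AKSV25}
compute equations for the closure of the trajectory in polynomial space. They
show that invariant checking is $\mathsf{coNP}$-complete for dense
polynomials, and $\mathsf{coNP}$-hard and in $\PS$ for sparse ones.
A $P$-solvable loop can be turned into a linear one~\cite{OBP16}, but with
exponentially many variables, so this route gives exponential space.
Theorem~\ref{thm:upper} removes that loss by combining known degree bounds
with parallel linear algebra. For \emph{unrestricted} polynomial recurrences,
Clemente, Donten-Bury, Mazowiecki and Pilipczuk~\cite{CDMP23} prove that zero
testing is $\PS$-hard, and computing the invariant ideal is at least as hard
as the Skolem problem~\cite{MMK24}. Theorem~\ref{thm:given} obtains the bound
of~\cite{CDMP23} inside the $P$-solvable class, where it is tight. The
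complexity of termination for triangular loops is studied in~\cite{HFG19}.

Our reductions borrow the clocks of prime periods of~\cite{SM73,BP02},
Bennett's way of undoing a computation~\cite{Ben89}, and the $\CEP$-hardness
of testing one coefficient of an arithmetic circuit~\cite{FMM15}. The use of a
collapse of the counting hierarchy to make a long product explicit is due to
B\"urgisser~\cite{Bur09}. To our knowledge, the simulation by poles of
Section~\ref{sec:poles} is new.

\section{Preliminaries}

We regard $\Qb$ as a subfield of $\mathbb{C}$. An input polynomial is a list
of terms, with coefficients and exponents in binary, and $L\ge 2$ denotes the
size of the input. Hardness refers to polynomial-time many-one reductions.
An algorithm working in polynomial space may have an exponentially long
write-only output.

The class $\CEP$ has the following complete problem: given a Boolean circuit
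$C$ with inputs $b=(b_1,\ldots,b_l)$, decide whether
$\sum_{C(b)=1}(-1)^{b_1}=0$. The counting hierarchy $\CH$ is the union of
$\mathsf{PP}$, $\mathsf{PP}^{\mathsf{PP}}$, and so on. Since
$\mathsf{coNP}\subseteq\CEP$ and $\mathsf{PP}\subseteq\mathsf{NP}^{\CEP}$,
we have
\begin{equation}\label{eq:collapse}
\CEP=\PT \quad\Longrightarrow\quad \CH=\PT .
\end{equation}

\subsection{$P$-solvable recurrences and their dimension}

\begin{Definition}
A \emph{$P$-solvable recurrence} $R$ has variables $X=(x_1,\ldots,x_s)$, split
into blocks $X_1,\ldots,X_k$, and equations
$$X_j(n+1)=M_j\,X_j(n)+F_j\bigl(X_1(n),\ldots,X_{j-1}(n)\bigr),
\qquad j=1,\ldots,k,$$
where $M_j$ is a square matrix over $\Q$ and $F_j$ is a vector of polynomials
over $\Q$. Its \emph{coefficient matrix} is
$M=\mathrm{diag}(M_1,\ldots,M_k)$. We call $R$ \emph{quadratic} if all $F_j$
have degree at most $2$.
\end{Definition}

\begin{Notation}
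We write $X(n+1)=\Phi(X(n))$, and $\sigma f=f\circ\Phi$ for a polynomial $f$.
The non-zero eigenvalues of $M$ generate a multiplicative group $\Gamma$, of
rank $r=r(R)$. For a field $\mathbb{K}\supseteq\Q$ and $a\in\mathbb{K}^s$, the
\emph{invariant ideal} $\mathcal{I}(R,a)\subset\mathbb{K}[X]$ consists of the
polynomials vanishing at $\Phi^n(a)$ for all $n\ge0$. Its dimension is
$\delta(R,a)$. When the coordinates of $a$ are independent indeterminates, we
call $a$ \emph{generic} and write $\mathcal{I}(R)$ and $\delta(R)$.
\end{Notation}

The number $r$ is the dimension of the multiplicative relation ideal used
in~\cite{MX12}. The invariant ideal is defined by linear conditions, so its
formation commutes with extensions of $\mathbb{K}$.

\begin{Notation}
Let $d\ge1$ be the least such bound on the degrees of the $F_j$. Give the
variables of $X_j$ the weight $(d+1)^{j-1}$, and let $E_w$ be the span of the
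monomials of weight at most $w$, so that $\dim E_w\le(w+1)^s$. Put
$W=(d+1)^{k-1}$ and $N=(W+1)^s$. Then $E_W$ contains all the variables, and
$N\le 2^{L^{O(1)}}$.
\end{Notation}

The next two statements are essentially known; compare~\cite{OBP16}
and~\cite{KZ08,MX12}. We prove them in the form that we need.

\begin{Lemma}\label{lem:weights}
The space $E_w$ is stable under $\sigma$, and each eigenvalue of $\sigma$ on
$E_w$ is a product of at most $w$ eigenvalues of $M$. Each eigenvalue of $M$
is an eigenvalue of $\sigma$ on $E_W$. A polynomial of degree at most $e$
which vanishes at $\Phi^n(a)$ for all $n<(eW+1)^s$ belongs to
$\mathcal{I}(R,a)$.
\end{Lemma}
\begin{proof}
The monomials of $F_j$ have smaller weight than the variables of $X_j$. Hence
$\sigma$ preserves $E_w$ and acts on $E_w/E_{w-1}$ as the substitution
$X\mapsto MX$. Triangularizing each $M_j$ gives the claims on eigenvalues.
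The last claim is the Cayley--Hamilton theorem for $\sigma$ on $E_{eW}$.
\end{proof}

By Lemma~\ref{lem:weights}, the trajectory starting at $a$ has a closed form
\begin{equation}\label{eq:closed}
x_i(n)=\sum_{\mu\in\Gamma}p_{i,\mu}(n)\,\mu^n \qquad (n\ge N),
\end{equation}
where the $p_{i,\mu}$ are polynomials of degree less than $N$, almost all zero.

\begin{Proposition}\label{prop:dim}
\begin{enumerate}[$(i)$]
\item Let $\Gamma_a$ be the group generated by the $\mu$ occurring
in~\eqref{eq:closed}. Let $\varepsilon_a$ be $1$ if some $p_{i,\mu}$ is not
constant, and $0$ otherwise. Then
$\delta(R,a)=\mathrm{rank}\,\Gamma_a+\varepsilon_a$.
\item If $\sigma$ has on $E_W$ a Jordan block of size at least $2$ with a
non-zero eigenvalue, then $\delta(R)=r+1$. Otherwise $\delta(R)=r$.
\end{enumerate}
\end{Proposition}
\begin{proof}
We may take $\mathbb{K}$ algebraically closed. Dropping $N$ points does not
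change the dimension, so $\delta(R,a)$ is the Krull dimension of the
$\mathbb{K}$-algebra $B$ generated by the sequences $(x_i(n))_{n\ge N}$. This
algebra is stable under the shift $n\mapsto n+1$. Applying polynomials in the
shift to~\eqref{eq:closed}, we see that $B$ contains the sequences $n^j\mu^n$
with $0\le j\le\deg p_{i,\mu}$, and these generate it. Since all the sequences
$n^j\mu^n$ are linearly independent, $B$ is the algebra of the submonoid of
$\mathbb{N}\times\Gamma$ generated by those pairs $(j,\mu)$. Its dimension is
the rank of the group that they generate. This proves $(i)$.

Let $a$ be generic, so that no non-zero element of $\Qb[X]$ vanishes at $a$.
If $\sigma f=\mu f$ with $f\neq0$ and $\mu\ne0$, then $f(X(n))=f(a)\mu^n$,
hence $\mu^n\in B$. By Lemma~\ref{lem:weights} we get $\Gamma_a=\Gamma$.
If moreover $\sigma h=\mu h+\mu f$, then $h(X(n))=(h(a)+nf(a))\mu^n$, hence
$\varepsilon_a=1$. If $E_W\otimes\Qb$ contains no such pair $f,h$, all
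$p_{i,\mu}$ are constant.
\end{proof}

\begin{Remark}\label{rem:lin}
Suppose that $M$ is invertible. Since $E_W$ generates $\Q[X]$, we have
$\delta(R)=r$ if and only if $\sigma$ is diagonalizable on $\Qb[X]$. This
holds if and only if a polynomial automorphism over $\Qb$ conjugates $\Phi$ to
a diagonal linear map. The ``if'' part is clear. Conversely, triangularize the
$M_j$ and put $E'=(E_W\otimes\Qb)\cap\Qb[x_1,\ldots,x_{i-1}]$. A
$\sigma$-stable complement of $E'$ in $E'+\Qb x_i$ is spanned by an
eigenvector $x_i+h_i$ with $h_i\in E'$, and these eigenvectors form a
coordinate system. So the extra dimension is the classical resonance
obstruction of Poincar\'e and Dulac~\cite{Arn88}.
\end{Remark}

\begin{Example}\label{ex:three}
Consider, for $c\in\Q$, the assignment
$$(x,y,z):=(2x,\ 3y+x^2,\ 8z+xy-c\,x^3),$$
for which $s=3$ and $r=2$. We have $\sigma(y-x^2)=3(y-x^2)$, and
$h=2z+xy-x^3$ satisfies $\sigma h=8h+2(1-c)x^3$. If $c=1$, then $\delta(R)=2$
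and $a_1^3\,h-h(a)\,x^3$ is an invariant. If $c\ne1$, then $\delta(R)=3$ and
$\mathcal{I}(R)=0$.
\end{Example}

\subsection{Networks}

It is convenient to describe the $F_j$ by arithmetic circuits.

\begin{Definition}
A \emph{network} is a finite list of nodes of two kinds. A \emph{block} is a
vector $y$ of variables, with a square rational matrix $M_y$ and a vector
$\ell_y$ of affine forms in the symbols of earlier nodes. A \emph{gate} is a
symbol $v$, with a polynomial $Q_v$ of degree at most $2$ in the symbols of
earlier nodes. All coefficients are rational.

After replacing each gate $v$ by $Q_v$, recursively, every symbol denotes a
polynomial in the block variables. The assignments $y:=M_y\,y+\ell_y$ then
form a $P$-solvable recurrence, called the recurrence of the network.
\end{Definition}

Gates can be traded for variables whose eigenvalues we are free to choose.

\begin{Lemma}\label{lem:compile}
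Take a network with $g$ nodes. For each gate $v$, in position $i$, and each
$0\le j\le g-i$, take a new variable $v_j$ and an integer $\mu_{v,j}$. One can
compute in polynomial time a quadratic $P$-solvable recurrence $\tilde R$
whose blocks are the blocks $y$, with matrices $M_y$, and the $v_j$, with
matrices $(\mu_{v,j})$, such that the homomorphism
$$\iota:\ y\mapsto y,\quad v_j\mapsto\sigma^jv$$
satisfies $\iota\tilde\sigma=\sigma\iota$. Blocks with $\ell_y=0$ are
unchanged, and integer data give integer coefficients.
\end{Lemma}
\begin{proof}
For a node $u$ in position $i$ and for $j\le g-i$, define affine forms
$u^{[j]}$ by
$$v^{[j]}=v_j,\qquad y^{[0]}=y,\qquad y^{[j+1]}=M_y\,y^{[j]}+\ell_y^{[j]} .$$
Here the superscript $[j]$ on a polynomial means that it is put on each
symbol. There are at most $g$ rounds of affine substitution, so these forms
have polynomial size. Order the variables as the nodes, and let $\tilde R$ be
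$$y:=M_y\,y+\ell_y^{[0]},\qquad
v_j:=\mu_{v,j}\,v_j+Q_v^{[j+1]}-\mu_{v,j}\,Q_v^{[j]} .$$
The term $Q_v^{[j+1]}$ is defined because $Q_v$ involves only earlier nodes.
Induction on $j$ gives $\iota(u^{[j]})=\sigma^ju$ for all nodes. Hence $\iota$
maps the two right-hand sides to $\sigma y$ and $\sigma^{j+1}v$.
\end{proof}

\subsection{Evaluating a quantified formula by additions}
\label{sec:qbf}

Let $\varphi$ be a Boolean formula in $m\ge1$ variables. For a binary word
$\mathbf{w}$ put $\val(\mathbf{w})=\varphi(\mathbf{w})$ if $|\mathbf{w}|=m$,
and $\val(\mathbf{w})=1-\val(\mathbf{w}0)\val(\mathbf{w}1)$ if
$|\mathbf{w}|<m$. Write $\val(\varphi)$ for the value of the empty word. For
even $m$ this is the truth value of
$\exists b_1\forall b_2\cdots\forall b_m\,\varphi$. So deciding whether
$\val(\varphi)=0$ is $\PS$-complete~\cite{SM73}.

A $P$-solvable loop cannot reset a variable by multiplying it by a control
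signal. We therefore clear each variable by subtracting what was added to it.

\begin{Lemma}\label{lem:program}
Let $T=(4^{m+1}-1)/3$. There are functions
$\alpha_i,\beta_i:\{0,\ldots,T-1\}\to\{0,\pm1\}$ for $1\le i\le2m+1$,
computable in polynomial time from $\varphi$, $i$ and the binary argument, and
indices $i',i''<i$, with the following property. The sequences defined by
$y_i(0)=0$ and
\begin{equation}\label{eq:program}
y_i(n+1)=y_i(n)+\alpha_i(n)+\beta_i(n)\,y_{i'}(n)\,y_{i''}(n),
\end{equation}
where the last term is absent for $i\le2$, take values in $\{0,1\}$. Moreover,
$y_i(T)=0$ for $i\le2m$, $y_{2m+1}(n)=0$ for $n<T$, and
$y_{2m+1}(T)=\val(\varphi)$.
\end{Lemma}
\begin{proof}
To a non-empty word $\mathbf{w}$ with last bit $b$ attach the register
$y[\mathbf{w}]=y_{2(m-|\mathbf{w}|)+1+b}$. To the empty word attach
$y_{2m+1}$. For $\epsilon=\pm1$ we define a list of instructions
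$\mathsf{Add}(\mathbf{w},\epsilon)$. If $|\mathbf{w}|=m$, its only instruction
adds $\epsilon\,\varphi(\mathbf{w})$ to $y[\mathbf{w}]$. Otherwise it is
\begin{gather*}
\mathsf{Add}(\mathbf{w}0,1);\quad \mathsf{Add}(\mathbf{w}1,1);\quad
\mbox{add }\epsilon\,(1-y[\mathbf{w}0]\,y[\mathbf{w}1])\mbox{ to }y[\mathbf{w}];\\
\mathsf{Add}(\mathbf{w}0,-1);\quad \mathsf{Add}(\mathbf{w}1,-1).
\end{gather*}
Suppose that the registers of all longer words are zero at the start. By
induction, $\mathsf{Add}(\mathbf{w},\epsilon)$ adds
$\epsilon\,\val(\mathbf{w})$ to $y[\mathbf{w}]$ and restores all other
registers. Its length is $(4^{m-|\mathbf{w}|+1}-1)/3$.

Take the list of the empty word with $\epsilon=1$. Its $n$-th instruction is
found by descending the recursion, and determines $\alpha_i(n)$ and
$\beta_i(n)$. Each register alternates between $0$ and the value of a word.
This list has all the required properties, except that its one instruction on
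$y_{2m+1}$ stands in the middle.

To move it, put $\ell=(T-1)/4$. We may choose the position of the change of
$y_{2m+1}$ only while $y_{2m-1}$ and $y_{2m}$ hold their values, that is, at
step $2\ell$. So the condition ``$y_{2m+1}(n)=0$ for $n<T$'' holds as stated
only when $\val(\varphi)=0$, and we narrow it as follows: in general,
\begin{equation}\label{eq:root}
y_{2m+1}(n)=0 \ \mbox{ for } n\le 2\ell,\qquad
y_{2m+1}(n)=\val(\varphi) \ \mbox{ for } 2\ell<n\le T.
\end{equation}
Only the form~\eqref{eq:root} is claimed, and used below.
\end{proof}

\begin{Notation}\label{nota:clock}
Let $p_1,\ldots,p_{2m+2}$ be the first primes and $N_0>T$ their product. Let
$\Pi$ be a permutation matrix with cycles of lengths $1,p_1,\ldots,p_{2m+2}$.
Let $c(0)$ be a $0/1$ vector with one entry $1$ in each cycle. We call
$c(n)=\Pi^nc(0)$ the \emph{clock}. We extend $\alpha_i$ and $\beta_i$ by zero
for $T\le n<N_0$, and then with period $N_0$.
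\end{Notation}

By the Chinese remainder theorem, $n\bmod N_0$ is computable in polynomial
time from $c(n)$. Write Boolean circuits with the gates $1-uv$, and a value in
$\{0,\pm1\}$ as a difference of two bits. We can then construct in polynomial
time a list of gates which computes, from $c(n)$, all $\alpha_i(n)$, all
$\beta_i(n)$ and the binary digits of $n\bmod N_0$.

\section{Invariant ideal for a given initial value}

We first bound the degree to be interpolated, by the argument
of~\cite[Theorem~2]{MX12} and Masser's bound on multiplicative relations. The
degree of a variety is the sum of the degrees of its irreducible components.
We use three facts from~\cite{Hei83}: the degree of an intersection is at most
the product of the degrees; the closure of a linear projection of $V$ has
degree at most $\deg V$; and $V$ is the zero set of polynomials of degree at
most $\deg V$.

\begin{Lemma}\label{lem:degree}
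There is an absolute constant $C_0$ such that, for $a\in\Q^s$ and $(R,a)$ of
size $L$, the Zariski closure $V$ of the trajectory has degree at most
$\Delta=2^{L^{C_0}}$.
\end{Lemma}
\begin{proof}
Let $\lambda=(\lambda_1,\ldots,\lambda_l)$ list the non-zero eigenvalues of
$M$. They lie in a number field of degree $d_0\le s!$, and their logarithmic
heights are bounded by some $h_0\ge1$ with $h_0=L^{O(1)}$. A weak form of
Masser's theorem~\cite{Mas88} says that the lattice
$\{e\in\mathbb{Z}^l\mid\lambda^e=1\}$ has a basis whose entries are at most
$(2l\,d_0h_0)^{O(l)}\le2^{L^{O(1)}}$ in absolute value. Let
$G\subseteq(\Qb^*)^l$ be defined by $u^e=1$ for $e$ in this basis.

The points $(n,\lambda_1^n,\ldots,\lambda_l^n)$ with $n\ge N$ are dense in
$\Qb\times G$. Indeed, the sequences $n^j\mu^n$ are linearly independent, and
two monomials which agree at $\lambda$ agree on $G$. By
Lemma~\ref{lem:weights}, the closed form~\eqref{eq:closed} can be written
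$x_i(n)=f_i(n,\lambda_1^n,\ldots,\lambda_l^n)$ with $\deg f_i\le N+W$. So $V$
is the union of at most $N$ points and of the closure of a projection of the
variety
$$u_ju_j'=1,\qquad u^e=1,\qquad x_i=f_i(\nu,u).$$
After clearing denominators, these are at most $3s$ equations of degree
$2^{L^{O(1)}}$. The first two facts above give the bound.
\end{proof}

\begin{Theorem}\label{thm:upper}
Given a $P$-solvable recurrence $R$ and $a\in\Q^s$, one can, in polynomial
space,
\begin{enumerate}[$(i)$]
\item decide whether a given polynomial belongs to $\mathcal{I}(R,a)$;
\item list polynomials generating an ideal whose radical is $\mathcal{I}(R,a)$;
\item compute $\delta(R,a)$, $r(R)$ and $\delta(R)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Over $\Q$, with fractions not necessarily reduced, the following operations
are in uniform $\mathsf{NC}$~\cite{BCP83,BGH82}: iterated sums and products of
numbers, of univariate polynomials and of matrices; rank, kernel and
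characteristic polynomial of a matrix; division and gcd of univariate
polynomials. They therefore need only polylogarithmic space~\cite{Bor77}.
A bounded number of rounds of such operations, on data of size $2^{L^{O(1)}}$,
can thus be run in space $L^{O(1)}$, by recomputing intermediate bits when
they are needed.

Let $S$ be the matrix of $\sigma$ on $E_W$. Each column is a product of at
most $W$ coordinates of $\Phi$. This product lies in $E_W$, so it can be
computed after the substitution $x_i\mapsto z^{(W+1)^{i-1}}$. Since
$x_i(n)=(\sigma^nx_i)(a)$, the powers of $S$ give the first $2^{L^{O(1)}}$
points of the trajectory. Now $(i)$ follows from Lemma~\ref{lem:weights}.

Evaluate all monomials of degree at most $\Delta$ at the first
$(\Delta W+1)^s$ points. By Lemma~\ref{lem:weights}, the kernel of this matrix
is the space of invariants of degree at most $\Delta$. By
Lemma~\ref{lem:degree}, its zero set is $V$. This proves $(ii)$.

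The number $\delta(R,a)$ is the largest size of a subset $Y$ of $X$ with
$\mathcal{I}(R,a)\cap\Q[Y]=0$. If this intersection is not zero, it has a
non-zero element of degree at most $\Delta$, since the closure of the
projection of $V$ has degree at most $\Delta$. So one rank computation for
each $Y$ suffices. To find $r$, apply this to the recurrence
$(Z,\nu):=(MZ,\nu+1)$, where $Z$ is a matrix starting at the identity and
$\nu$ starts at $0$. By Proposition~\ref{prop:dim}$(i)$ its dimension is
$r+1$. Finally, let $\chi$ be the squarefree part of the characteristic
polynomial of $S$. By Proposition~\ref{prop:dim}$(ii)$, we have $\delta(R)=r$
if $S^N\chi(S)=0$, and $\delta(R)=r+1$ otherwise.
\end{proof}

\begin{Theorem}\label{thm:given}
The following problems, on a $P$-solvable recurrence $R$ and $a\in\Q^s$, are
$\PS$-complete:
\begin{enumerate}[$(i)$]
\item deciding whether a given polynomial belongs to $\mathcal{I}(R,a)$;
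\item deciding whether $\delta(R,a)=r$.
\end{enumerate}
They remain so when $R$ is quadratic with integer coefficients, $M$ is a
permutation matrix, $a\in\{0,\pm1\}^s$, and the polynomial is a variable.
For every fixed value of $r$, it is $\PS$-hard to distinguish $\delta(R,a)=r$
from $\delta(R,a)=r+1$.
\end{Theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. Given $\varphi$, form a network from
the block $c:=\Pi c$, the gates computing the $\alpha_i$ and $\beta_i$, and
the blocks $y_i$ of~\eqref{eq:program}, each preceded by the two gates for its
product term. Start at $c=c(0)$ and $y=0$. After $N_0$ steps, all block
variables are back at their initial values, except that $y_{2m+1}$ has
increased by $\val(\varphi)$. No other node reads $y_{2m+1}$, so this repeats
forever. If $\val(\varphi)=0$, then $y_{2m+1}$ is always zero
by~\eqref{eq:root}, and the trajectory is finite. Otherwise
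$y_{2m+1}(jN_0)=j$ for all $j$.

Apply Lemma~\ref{lem:compile} with all $\mu_{v,j}=1$. Initialize $v_j$ to the
value of the gate $v$ at time $j$. This value lies in $\{0,\pm1\}$ and is
found by running the network for at most $g$ steps. Since
$\iota\tilde\sigma=\sigma\iota$, the trajectory of $\tilde R$ is the graph of
a polynomial map over that of the network. The coefficient matrix of
$\tilde R$ is a permutation matrix, so $r=0$ and the dimension is at most $1$.
Thus $\val(\varphi)=0$ if and only if $y_{2m+1}$ is an invariant, if and only
if the dimension is $0$.

For another value of $r$, adjoin $r$ assignments $z_j:=q_jz_j$, with distinct
primes $q_j$ and initial values $1$. By Proposition~\ref{prop:dim}$(i)$, this
raises the rank and the dimension by $r$.
\end{proof}

\begin{Remark}
Take $\varphi=1$ and $m$ even. By~\eqref{eq:root}, the variable $y_{2m+1}$
vanishes at the first $(T+1)/2$ points without being an invariant. So
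interpolating the linear invariants of a quadratic $P$-solvable loop from an
initial segment of its trajectory may need $2^{s^{\Omega(1)}}$ points. By
Lemma~\ref{lem:weights}, $2^{O(s^2)}$ points always suffice.
\end{Remark}

\section{Invariant ideal for generic initial values}

The reduction above depends on the zero entries of the clock, which a generic
trajectory does not have. We replace the initial value by a distinguished
particular solution, namely the response of the loop to a few driving
variables.

\subsection{Driven recurrences}

\begin{Definition}
A $P$-solvable recurrence is \emph{driven} by $\mathbf{t}=(t_1,\ldots,t_h)$ if
its first $h$ blocks are $t_i:=q_it_i$, with $q_i$ positive rationals, and
each other block $y$ has matrix $M_y=\rho_y\Pi_y$. Here $\Pi_y$ is a
permutation matrix, and the $\rho_y$ are distinct primes dividing no numerator
or denominator of the $q_i$. A network is driven if it begins with the blocks
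$t_i$ and its recurrence is driven.
\end{Definition}

\begin{Lemma}\label{lem:driven}
Let $R$ be driven by $\mathbf{t}$.
\begin{enumerate}[$(i)$]
\item There is a unique homomorphism of $\Q[\mathbf{t}]$-algebras
$\pi:\Q[X]\to\Q[\mathbf{t}]$ commuting with $\sigma$.
\item Let $u\in\Q[X]$ and let $\lambda$ lie in the group generated by the
$q_i$. Let $R^+$ be $R$ followed by the block $z:=\lambda z+u$. Then
$\delta(R^+)=r(R^+)$ if and only if $\pi(u)$ contains no monomial
$\mathbf{t}^{\alpha}$ with $q^{\alpha}=\lambda$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For each non-driving block $y$, we construct a vector $h_y$ of polynomials in
earlier variables such that $\hat y=y-h_y$ satisfies
$\sigma\hat y=M_y\hat y$. Suppose that this is done before $y$. The ring $B$
of the earlier variables is then a polynomial ring in $\mathbf{t}$ and the
earlier $\hat y'$. On it, $\sigma$ is diagonalizable over $\Qb$, with
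eigenvalues of absolute value $q^\alpha\prod\rho_{y'}^{\beta_{y'}}\ne\rho_y$.
The matrix $M_y$ is diagonalizable, with eigenvalues of absolute value
$\rho_y$. So $\sigma-M_y$ is bijective on vectors over $B$, and we take
$h_y=(\sigma-M_y)^{-1}F_y$.

Define $\pi$ by sending every $\hat y$ to $0$. Any homomorphism as in $(i)$
must do so, since $\sigma-M_y$ is injective on vectors over $\Q[\mathbf{t}]$.

For $(ii)$, write $u=u_\lambda+(\sigma-\lambda)h$ with
$\sigma u_\lambda=\lambda u_\lambda$, which is possible by diagonalizability.
Then $\sigma(z-h)=\lambda(z-h)+u_\lambda$. So $\sigma$ is diagonalizable on
$\Qb[X,z]$ if and only if $u_\lambda=0$. The decomposition
$\Q[X]=\Q[\mathbf{t}]\oplus\ker\pi$ is $\sigma$-stable. The absolute value of
an eigenvalue on $\ker\pi$ involves a positive power of some $\rho_y$, so it
is not $\lambda$. Hence $u_\lambda$ is the sum of the terms of $\pi(u)$ with
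$q^\alpha=\lambda$. We conclude by Remark~\ref{rem:lin}.
\end{proof}

\begin{Proposition}\label{prop:reduce}
From a driven network, a gate $u$ and a number $\lambda$ in the group
generated by the $q_i$, one can compute in polynomial time a quadratic
$P$-solvable recurrence $R^+$, with invertible coefficient matrix, such that
$\delta(R^+)=r(R^+)$ if and only if $\pi(u)$ contains no monomial
$\mathbf{t}^\alpha$ with $q^\alpha=\lambda$.
\end{Proposition}
\begin{proof}
Apply Lemma~\ref{lem:compile}, taking for the $\mu_{v,j}$ the smallest
distinct primes which occur neither among the $\rho_y$ nor in the $q_i$. Then
$\tilde R$ is driven, and by uniqueness its homomorphism is $\pi\iota$. Append
$z:=\lambda z+u^{[0]}$ and use Lemma~\ref{lem:driven}$(ii)$.
\end{proof}

The following standard encoding turns an exponential sum into one coefficient.

\begin{Lemma}\label{lem:sum}
From a Boolean circuit $C$ with $l$ inputs, one can compute in polynomial time
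vectors $A_1,\ldots,A_{l'},e\in\{0,1,2,3\}^h$ such that the coefficient of
$\tau^e=\tau_1^{e_1}\cdots\tau_h^{e_h}$ in
$$G_C=\prod_{i\le l}(1+\xi_i\tau^{A_i})\prod_{l<i\le l'}(1+\tau^{A_i})$$
is $\sum_{C(b)=1}\xi_1^{b_1}\cdots\xi_l^{b_l}$.
\end{Lemma}
\begin{proof}
Write $C$ with {\sc nand} gates. Take a $0/1$ unknown for each input and each
gate. For a gate with inputs $b,b'$ and output $b''$, take one more unknown
$b'''$ and the equation $b+b'+2b''+b'''=3$. This forces the correct value of
$b''$ and determines $b'''$. Add the equation saying that the output of $C$ is
$1$. The solutions correspond bijectively to the accepted inputs. Let the
$A_i$ be the columns of this system and $e$ its right-hand side.
\end{proof}

\begin{Theorem}\label{thm:counting}
Deciding whether $\delta(R)=r$, and deciding whether $\mathcal{I}(R)\ne0$, are
in $\PS$ and $\CEP$-hard. Hardness holds for quadratic $R$ with integer
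coefficients, $r=s-1$, and $M$ diagonal with positive entries.
\end{Theorem}
\begin{proof}
We have $\mathcal{I}(R)\ne0$ if and only if $\delta(R)<s$, so membership is
Theorem~\ref{thm:upper}. Given $C$, take the network with the blocks
$\tau_j:=q_j\tau_j$, where $q_j$ is the $j$-th prime, and with gates computing
$u=G_C$ for $\xi=(-1,1,\ldots,1)$. Put $\lambda=q^e$. The only monomial with
eigenvalue $\lambda$ is $\tau^e$. So the recurrence $R^+$ of
Proposition~\ref{prop:reduce} has dimension $r$ if and only if
$\sum_{C(b)=1}(-1)^{b_1}=0$. Its coefficient matrix is diagonal, and its
entries are $s-1$ distinct primes and the product $\lambda$ of some of their
powers. Hence $r=s-1$, and the two problems coincide on $R^+$.
\end{proof}

\subsection{Computing with poles}
\label{sec:poles}

We now simulate~\eqref{eq:program} with a single driving variable $t:=2t$.
The value of a signal at time $n$ will be the leading coefficient of a
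rational function at the pole $t=2^n$. Such coefficients multiply pointwise
and, unlike the coordinates of a generic trajectory, they can be exactly zero.
Fix $\varphi$ and $T$ as in Section~\ref{sec:qbf}, and put $J=T+1$.

\begin{Definition}
For a square matrix $A$ and a vector $u$ over $\Q(t)$, the \emph{window sum}
is
$$(\mathcal{W}_Au)(t)=\sum_{j=0}^{J-1}A^j\,u(2^{-j-1}t).$$
A \emph{window program} is a list $f_1,\ldots,f_g$ with $f_1=1/(1-2t)$. Each
later item is either a polynomial of degree at most $2$ in earlier entries, or
a window sum $\mathcal{W}_Au$ of a vector of affine forms in earlier entries.
Each $A$ is an odd prime times a permutation matrix, and these primes are
distinct.
\end{Definition}

All entries of a window program are regular at $t=0$. A driven network can
reproduce them to exponential precision.

\begin{Lemma}\label{lem:realize}
From a window program with scalar last item $f_g$, from $J$ in binary and from
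$l$ in unary, one can compute in polynomial time a network driven by $t:=2t$,
with a symbol $u_f$ such that $\pi(u_f)\equiv f_g \pmod{t^{2^l}}$.
\end{Lemma}
\begin{proof}
For $1\le i\le g$ and $0\le j\le g-i$, we construct symbols $f_{i,j}$ with
\begin{equation}\label{eq:copies}
\pi(f_{i,j})\equiv f_i(2^{-jJ}t)\pmod{t^{2^l}} .
\end{equation}
For $i=1$ we use
\begin{equation}\label{eq:geometric}
\frac1{1-\theta t}\equiv\prod_{b<l}\bigl(1+(\theta t)^{2^b}\bigr)
\pmod{t^{2^l}},
\end{equation}
where $\theta=2^{1-jJ}$ is produced by gates, by repeated squaring. A
polynomial item is copied as a gate for each $j$. A window sum
$f_i=\mathcal{W}_Au$ satisfies
\begin{equation}\label{eq:window}
f_i(2t)=A\,f_i(t)+u(t)-A^Ju(2^{-J}t).
\end{equation}
Let $u_j$ be obtained from $u$ by taking the $j$-th copy of each entry. We
introduce variables $f_{i,j}$ with the assignments
$$f_{i,j}:=A\,f_{i,j}+u_j-A^Ju_{j+1}\qquad(0\le j\le g-i).$$
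Together they form one block, whose matrix is a prime $\rho$ times a
permutation matrix. The terms $A^Ju_{j+1}$ are computed by gates, since $A^J$
is $\rho^J$ times an explicit permutation matrix. Apply $\pi$ to these
assignments, and compare with~\eqref{eq:window} at $2^{-jJ}t$. For each
$\nu<2^l$, the coefficients of $t^\nu$ on the two sides of~\eqref{eq:copies}
solve the same linear system, whose matrix $2^\nu-A$ is invertible. So they
are equal.
\end{proof}

\begin{Definition}
A function $f\in\Q(t)$ \emph{represents} a sequence $(y(n))_{0\le n\le T}$
\emph{with order} $D\ge1$ if $f$ is bounded at infinity, each pole of $f$ has
order at most $D$ and is of the form $2^n$ with $n\in\mathbb{N}$, and
$$\lim_{t\to2^n}(1-2^{-n}t)^D f(t)=3^{Dn}\,y(n)\qquad(0\le n\le T).$$
\end{Definition}

\begin{Lemma}\label{lem:simulate}
From $\varphi$ one can compute in polynomial time a window program and an
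integer $D$, in binary, such that the last item represents the sequence
$y_{2m+1}$ of~\eqref{eq:program} with order $D$.
\end{Lemma}
\begin{proof}
\emph{The clock.} The entries of
$$\mathcal{W}_{3\Pi}\bigl(f_1\,c(0)\bigr)
=\sum_{n=0}^{T}\frac{3^n\,c(n)}{1-2^{-n}t}$$
represent those of $c(n)$ with order $1$. The entry $\gamma$ of the cycle of
length $1$ represents the constant sequence $1$.

\emph{Arithmetic.} A product of functions represents the product of the
sequences, and the orders add. In particular, multiplying by $\gamma^j$ raises
the order by $j$, at the cost of $O(\log j)$ items. At equal orders, linear
combinations represent linear combinations. The coefficients may be any
constant entries of the program. So we can represent the $\alpha_i$, the
$\beta_i$, and the binary digits $n_b$ of $n$. For a constant entry $\kappa$,
we can therefore represent
$$\kappa^n=\prod_{b<2m+2}\bigl(1+(\kappa^{2^b}-1)\,n_b\bigr),$$
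with an order $D_0$ that does not depend on $\kappa$.

\emph{Partial sums.} Suppose that $y$ is represented with order $D'$. Put
$D''=D'+D_0$, choose an unused odd prime $\rho$, and let
$\kappa=\rho/3^{D''}$. The constants $\kappa^{\pm1}$ cost $O(\log D'')$ items.
Let $f$ represent $\rho\,\kappa^ny(n)$ with order $D''$. Its limit at $2^i$,
in the sense of the definition, is $\rho^{i+1}y(i)$ for $0\le i\le T$. For
$i<0$ it is $0$, since $f$ has no pole there. Hence, for $0\le n\le T$,
$$\lim_{t\to2^n}(1-2^{-n}t)^{D''}(\mathcal{W}_\rho f)(t)
=\sum_{i=0}^{n-1}\rho^{n-1-i}\rho^{i+1}y(i)
=3^{D''n}\,\kappa^n\sum_{i=0}^{n-1}y(i).$$
The conditions on the poles and at infinity are preserved. Multiplying
$\mathcal{W}_\rho f$ by a function representing $\kappa^{-n}$, we represent
$\sum_{i<n}y(i)$.

Each $y_i$ is the sequence of partial sums of
$\alpha_i+\beta_i\,y_{i'}y_{i''}$. So polynomially many of these operations
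produce $y_{2m+1}$. Each of them at most triples the largest order in use.
Thus all orders have polynomially many bits, and the program has polynomial
size.
\end{proof}

\subsection{Reading one pole}

Proposition~\ref{prop:reduce} tests a Taylor coefficient at $0$, whereas the
answer lies at the pole $2^T$. To pass from one to the other we clear all the
poles, with the polynomial
$$\Omega_{H,D}(t)=\prod_{n=0}^{H-1}(2^n-t)^D=\sum_i\omega_i\,(-t)^i .$$
The $\omega_i$ are non-negative integers, whose sum $\prod_{n<H}(2^n+1)^D$ is
at most $2^{H^2D}$. Let $\mathcal{B}$ be the language of the tuples
$(H,D,i,b)$, written in binary, such that the bit of weight $2^b$ in
$\omega_i$ is $1$.

\begin{Lemma}\label{lem:bits}
The language $\mathcal{B}$ belongs to $\CH$.
\end{Lemma}
\begin{proof}
Put $B=H^2D+1$. The bit is $0$ if $b\ge B$. Otherwise it is bit $iB+b$ of the
integer $\prod_{n<H}(2^n+2^B)^D$. This is a product of exponentially many
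integers of exponential length, whose bits are computable in polynomial time.
The bits of any such product can be decided in $\CH$, because iterated
multiplication is in Dlogtime-uniform $\mathsf{TC}^0$~\cite{HAB02};
see~\cite{ABKM09,Bur09}.
\end{proof}

\begin{Theorem}\label{thm:generic}
Whether $\delta(R)=r$ can be decided in polynomial time if and only if
$\PT=\PS$. The same holds for the problem restricted to quadratic $R$ with
invertible coefficient matrix.
\end{Theorem}
\begin{proof}
One direction is Theorem~\ref{thm:upper}. Suppose that the restricted problem
is in $\PT$. By Theorem~\ref{thm:counting} and~\eqref{eq:collapse} we have
$\CH=\PT$, so $\mathcal{B}\in\PT$. Using this, we reduce the test
$\val(\varphi)=0$ to the restricted problem in polynomial time.

Let $f=f_g$ and $D$ be given by Lemma~\ref{lem:simulate}. A window sum
multiplies the poles by at most $2^J$. So the poles of $f$ are among the $2^n$
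with $0\le n<H$, where $H=gJ$. Put $\Omega=\Omega_{H,D}$ and $K=HD$. Then
$\Omega f$ is a polynomial of degree at most $K$, and
$$(\Omega f)(2^T)=6^{DT}\,\val(\varphi)\prod_{n<H,\ n\ne T}(2^n-2^T)^D .$$
Because of the degree bound, the coefficient of $t^K$ in the Taylor series of
\begin{equation}\label{eq:read}
\frac{\Omega(t)\,f(t)}{1-2^{-T}t}
\end{equation}
is $2^{-TK}(\Omega f)(2^T)$. It vanishes if and only if $\val(\varphi)=0$.

Let $l$ be least with $2^l>H^2D$, so that also $2^l>K$. Since
$\mathcal{B}\in\PT$, we can construct a Boolean circuit $C$ which accepts two
$l$-bit numbers $i,b$ exactly when $(H,D,i,b)\in\mathcal{B}$. Then
$$\Omega(t)=\sum_{C(i,b)=1}(-t)^i\,2^b .$$
In Lemma~\ref{lem:sum}, take $\xi=(-t)^{2^\nu}$ for digit $\nu$ of $i$, and
$\xi=2^{2^\nu}$ for digit $\nu$ of $b$. The coefficient of $\tau^e$ in $G_C$
is then $\Omega(t)$, and $G_C$ is computed from $t$ and $\tau$ by polynomially
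many gates.

Take the network of Lemma~\ref{lem:realize}. Add the driving variables
$\bar t:=\bar t/2$ and $\tau_j:=q_j\tau_j$, where the $q_j$ are distinct
unused odd primes. This does not change $\pi(u_f)$. Add gates computing
$$u=\bar t^{\,K}\cdot G_C\cdot u_f\cdot
\prod_{b<l}\bigl(1+(2^{-T}t)^{2^b}\bigr),$$
and put $\lambda=q_1^{e_1}\cdots q_h^{e_h}$. Each monomial of $\pi(u)$ has the
form $\bar t^{\,K}t^\nu\tau^\alpha$, with eigenvalue $2^{\nu-K}q^\alpha$. This
equals $\lambda$ only for $\nu=K$ and $\alpha=e$. By
Lemma~\ref{lem:realize}, \eqref{eq:geometric} and $K<2^l$, the coefficient of
that monomial is the coefficient of $t^K$ in~\eqref{eq:read}.
Proposition~\ref{prop:reduce} now gives an instance $R^+$ of the restricted
problem such that $\delta(R^+)=r(R^+)$ if and only if $\val(\varphi)=0$.
Hence $\PT=\PS$.
\end{proof}

With Remark~\ref{rem:lin}, Theorems~\ref{thm:counting} and~\ref{thm:generic}
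give a statement which does not mention invariants.

\begin{Corollary}\label{cor:lin}
Consider the problem of deciding whether a $P$-solvable map over $\Q$ with
invertible coefficient matrix is conjugate to a diagonal linear map by a
polynomial automorphism over $\Qb$. This problem is in $\PS$, is $\CEP$-hard,
and is in $\PT$ if and only if $\PT=\PS$. The same holds for quadratic maps.
\end{Corollary}

\section{Concluding remarks}

The eigenvalues of a $P$-solvable loop determine the generic dimension of its
invariant ideal to within one. We have shown that no polynomial-time criterion
closes this gap unless $\PT=\PS$, and that for a given rational initial value
the problem is $\PS$-complete. Interpolation attains this bound.

Three questions remain open. First, our reduction from $\PS$ to the generic
problem runs in polynomial time only if $\mathcal{B}\in\PT$, so we do not know
whether that problem is $\PS$-complete unconditionally. Second, for the test
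$\mathcal{I}(R)\ne0$ we have only the two bounds of
Theorem~\ref{thm:counting}. Third, our clocks have non-real eigenvalues, and
we do not know whether invariant checking remains $\PS$-hard when all
eigenvalues are positive rationals, as in~\cite{RK07}.

\end{document}
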